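# A Short Proof of Sure Screening by Integrated Powered Density, under Corrected Conditions

Claude

*Autonomous unpublished manuscript*

**Summary.** Integrated powered density (IPOD), due to Hong, Chen, Christiani, and Li (2018), ranks ultrahigh dimensional covariates by comparing powers of smoothed Kaplan–Meier densities across strata. We derive its sure screening bounds for categorical, continuous, and fused statistics from one argument, consisting of two deterministic lemmas and the multivariate Dvoretzky–Kiefer–Wolfowitz inequality. The published statements need three further conditions: independent censoring within strata, enough subjects at risk in each stratum, and a bandwidth that is neither too small nor too large. Counterexamples show that none of these can be deleted. Under these conditions, and with at most logarithmically many fused slicings as in the original sure screening claim, we obtain the published bounds with a larger exponent and with no assumption on the covariate densities.

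**Key words:** Integrated powered density; Kaplan–Meier estimator; Sure screening; Survival analysis.

## 1. Introduction

A screening procedure is useful only if it is unlikely to discard a relevant covariate. Fan and Lv (2008) formalized this requirement as the sure screening property. For censored outcomes, the property has been studied for marginal Cox regression (Zhao and Li, 2012), rank statistics (Song et al., 2014), and model-free comparisons of distributions (Liu et al., 2018; Hong et al., 2020).

This article concerns the integrated powered density (IPOD) criterion of Hong et al. (2018), which builds on the fused Kolmogorov filter of Mai and Zou (2015). Its analysis must handle censoring, kernel smoothing, a nonlinear power, and strata cut at sample quantiles. Hong et al. (2018) state their main result as three theorems, for categorical covariates, mixed covariates, and fused statistics. Their proof passes through several lemmas. It begins by applying an exponential inequality of Dabrowska (1989) for conditional Kaplan–Meier estimators in each category. We know of no later proof.

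We make two contributions. First, we treat the three theorems together. For each covariate, a single number controls the error in every stratum of every slicing: the largest deviation of the empirical law of covariate, follow-up time, and failure indicator over boxes in $\mathbb R^3$. Once that number is small, the rest is calculus. No exponential inequality for censored data is quoted, no union bound over strata is taken, and no separate probability bounds for stratum sizes or sample quantiles are needed.

Second, we correct the hypotheses. Read literally, the three theorems are false, so any proof must add something. We add conditions on censoring, on the risk sets, and on the bandwidth, and show that none can be deleted. The tail bound for the fused statistic also needs a limit on the number $N$ of slicings. Our limit includes the range $N=O(\log n)$ in which sure screening was claimed.

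Section 2 recalls the procedure, and Section 3 states the results. Section 4 gives the counterexamples, and Section 5 discusses the argument and its sources. The complete proof is in Section 6.

## 2. Integrated Powered Density for Survival Outcomes

Let $T$ be a continuous survival time, $C$ a censoring time, and $\mathbf X=(X_1,\ldots,X_p)^{\mathrm T}$ the covariates, with $T$ and $C$ independent given $\mathbf X$. The data are $n$ independent copies of $(Y,\delta,\mathbf X)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. The analysis is confined to a fixed interval $[0,\tau]$ with $P(Y>\tau\mid\mathbf X)>0$. The active set $\mathcal M$ consists of the indices $j$ for which $P(T>t\mid \mathbf X)$ depends on $X_j$ for some $t$. The dimension and the joint law may change with $n$, while the power $\gamma>0$ is fixed.

A *slicing* partitions the range of a covariate into *slices*. The slices of a categorical covariate are its categories. A continuous covariate is cut into $R_{ju}$ intervals $[q_{r-1},q_r)$, where $q_r$ is its $r/R_{ju}$ quantile and the outer endpoints are $\pm\infty$.

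Covariate $j$ has slicings $\Lambda_{ju}$, where $u$ takes at most $N$ values. Put $R=\max_{j,u}R_{ju}$, with $R_{ju}$ the number of slices in $\Lambda_{ju}$. Different quantile slicings have different numbers of slices, so $N\le R$. A categorical covariate may be counted once or up to $N$ times.

Let $S_{jA}$ and $f_{jA}$ be the survival function and density of $T$ given $X_j\in A$. The IPOD criterion is

$$
\mathcal I_j=\sum_u\ \max_{A,A'\in\Lambda_{ju}}\ \sup_{t\in[0,\tau]}\left|\int_0^t\{f_{jA}^\gamma(s)-f_{jA'}^\gamma(s)\}\,ds\right|. \tag{1}
$$

The unfused criterion is the case $N=1$.

### 2.1. *Estimation*

Each slice $A$ has a sample version $\hat A$. For a category, $\hat A=A$. For an interval, each finite endpoint $q_r$ is replaced by the $\lceil nr/R_{ju}\rceil$th order statistic of $X_j$. Let $\hat S_{jA}$ be the Kaplan–Meier estimator from the subjects with $X_j\in\hat A$, taken to be 1 if there are none. With kernel $K$, bandwidth $h=h_n$, and $K_h(x)=K(x/h)/h$, set

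$$
\hat f_{jA}(t)=-\int_0^\tau K_h(t-s)\,d\hat S_{jA}(s). \tag{2}
$$

The normalizing factor $1/h$ is missing from the corresponding display of Hong et al. (2018), which we treat as a misprint. Substituting (2) in (1) gives $\widehat{\mathcal I}_j$, and the selected set is

$$
\widehat{\mathcal M}=\{j:\widehat{\mathcal I}_j>cn^{-v}\}.
$$

## 3. Sure Screening Properties

The following conditions come from Hong et al. (2018), renumbered so that one list serves all three of their theorems. Constants do not depend on $n$, $j$, or the slice.

(C1) $P(T>\tau\mid X_j)>\theta_1>0$ for all $j$.

(C2) For $j\in\mathcal M$ and each slice $A$ of $X_j$, $f_{jA}\ge c_0>0$ and $|f_{jA}''|\le c_1$ on $[0,\tau]$.

(C3) $\min_{j\in\mathcal M}\mathcal I_j\ge2cn^{-v}$, where $c>0$ and $0<v<1/2$.

(C4) The kernel is a symmetric density with bounded support and bounded variation, and $h=O(n^{-\mu})$ with $\mu>0$.

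(C5) $R=O(n^\kappa)$ and $\xi:=1-3\kappa-2v-2\mu-2\rho>0$, where $\kappa,\rho\ge0$.

Hong et al. (2018) also require each continuous covariate to have a bounded continuous density that is at least a constant times $n^{-\rho}$. We use only the continuity of its distribution function, so $\rho=0$ is always allowed here. We keep $\rho$ for comparison.

The three added conditions are as follows.

(A1) For $j\in\mathcal M$ and each slice $A$, $T$ and $C$ are independent given $X_j\in A$.

(A2) For $j\in\mathcal M$ and each slice $A$, $P(X_j\in A,\,Y\ge\tau)\ge\theta_2n^{-\kappa}$ with $\theta_2>0$.

(A3) $h\ge c_2n^{-\mu}$ with $c_2>0$, and $Nh^3=o(n^{-v})$.

Conditions (A1) and (A2) supply two things that the first lemma in the supplement of Hong et al. (2018) already uses: that a stratified Kaplan–Meier curve estimates the survival function of its stratum, and that the strata are not too small. When $N=O(\log n)$, condition (A3) says that $h$ has exact order $n^{-\mu}$ and that $v<3\mu$. It then holds automatically for the bandwidth $2n^{-1/5}$ used in that article.

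THEOREM 1. *Let $\varepsilon_n=n^{-v}/N$. Under (C1)–(C5) and (A1)–(A3), for any mixture of categorical and continuous covariates, there is a constant $b>0$ such that*

$$
P(\mathcal M\subset\widehat{\mathcal M})\ge1-O\Big(|\mathcal M|\exp\big\{-b\,n^{1-2\kappa}\min(\varepsilon_n^2,\ \varepsilon_nh^2)\big\}\Big).
$$

*The same holds if failures after $\tau$ are also included in the integral (2).*

COROLLARY 1 (the bounds of Theorems 1–3 of Hong et al., 2018). *Assume the conditions of Theorem 1 and $N=O(n^{\kappa/2+\mu+\rho})$, which holds whenever $N=O(\log n)$. Then, for some $b_0>0$,*

$$
P(\mathcal M\subset\widehat{\mathcal M})\ge1-O\big(Np\exp(-b_0n^{1-3\kappa-2v-2\mu-2\rho}+\kappa\log n)\big). \tag{3}
$$

*In particular, $P(\mathcal M\subset\widehat{\mathcal M})\to1$ when $\log p=O(n^\alpha)$ with $0<\alpha<\xi$.*

Their Theorem 1 is the categorical case with $N=1$ and $\rho=0$. Their Theorem 2 is the mixed case with $N=1$, and their Theorem 3 is the fused case. For $N=O(\log n)$, the exponent in our Theorem 1 exceeds $n^\xi$ by a factor of order at least $n^{\kappa+2\rho+\min(v,2\mu)}/\log^2n$.

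COROLLARY 2. *Assume the conditions of Corollary 1, with (C2), (A1), and (A2) holding for every $j\le p$, and use the estimator (2). If $\sum_j\mathcal I_j=O(n^\zeta)$, then $|\widehat{\mathcal M}|=O(n^{\zeta+v})$ with probability at least the right side of (3).*

## 4. Counterexamples

Each example satisfies the conditions of Hong et al. (2018) and all but one of our added requirements. In each, $p\le2$ and the active covariate $X_1$ is missed with probability tending to one, contradicting (3). The examples play no part in the proofs.

We take $\tau=1$, $\rho=0$, and $K$ uniform on $[-1,1]$. Unless stated otherwise, $\gamma=N=1$, $\kappa=0$, $\mu=1/5$, $h=n^{-\mu}$, $v=1/10$, there is no censoring, and $X_1$ is uniform on $\{1,2\}$. When $\gamma=1$, changing two survival curves uniformly by at most $\eta$ changes their estimated pairwise discrepancy by at most $6\eta$; see the derivation of (8) below.

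EXAMPLE 1 (without (A1)). Let $X_2$ be an independent copy of $X_1$. Given $\mathbf X$, let $T$ and $C$ be independent exponentials with rates $(3/2,3/2)$ if $X_1=1$, and $(X_2,3-X_2)$ if $X_1=2$. Both $\mathcal I_1$ and $\mathcal I_2$ are positive constants. In either category of $X_1$, however, $Y$ is exponential with rate 3 and $\delta$ is an independent fair coin. Both Kaplan–Meier curves are therefore within $O_P(n^{-1/2})$ of $e^{-3t/2}$, and $\widehat{\mathcal I}_1=O_P(n^{-1/2})$.

EXAMPLE 2 (without (A2), or without the lower bound on $h$). Let $T$ be exponential with rate $X_1$. Suppose that, independently, $C=2$ with probability $n^{-2}$ and $C=n^{-2}$ otherwise. With probability tending to one no failure is observed, and $\widehat{\mathcal I}_1=0$.

Alternatively, remove the censoring and take $\gamma=1/2$ and $h=n^{-3}$. Each density estimate is supported on a set of length at most $2nh$. The Cauchy–Schwarz inequality gives $\widehat{\mathcal I}_1\le(2nh)^{1/2}=\sqrt2/n$.

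EXAMPLE 3 (without the upper bound on $h$). Take any $v\ge3\mu$ with $2v+2\mu<1$, and let $h=1/(2\lceil n^\mu\rceil)$. Put $G(t)=cn^{-v}\{1-\cos(\pi t/h)\}$, and let the two conditional densities on $[0,2]$ be $1/2+G'$ and $1/2$. Then (C2) holds for large $n$, and $\mathcal I_1=2cn^{-v}$. The smoothed difference of the densities is

$$
\big[G\{\min(t+h,1)\}-G\{\max(t-h,0)\}\big]/(2h).
$$

It vanishes on $[h,1-h]$. On the two end intervals it has constant sign and integrals $cn^{-v}/2$ and $-cn^{-v}/2$. Hence $\widehat{\mathcal I}_1=cn^{-v}/2+O_P(n^{-1/2})$. The range $v<3\mu$ thus cannot be enlarged.

EXAMPLE 4 (without a limit on $N$). Take $\kappa=1/4$, $\mu=1/10$, $v=1/100$, $N=\lceil n^{1/4}\rceil$, and $R_{1u}=2u$. Let $X_1$ be uniform on $(0,1)$ and put $z=n^{-v}/N^2$. Let $\sigma$ equal $1$ on $[1/2-z,1/2)$, $-1$ on $[1/2,1/2+z)$, and $0$ elsewhere. Give $T$ the conditional density $1/2+\sigma(X_1)/4$ on $[0,1]$ and $1/2-\sigma(X_1)/4$ on $(1,2]$. Slicing $u$ contributes $uz$ to (1), so (C3) holds with $c=1/4$.

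Since $z\ll n^{-1/2}\ll1/N$, with probability tending to one no sample cut point lies within $z$ of $1/2$. Then $\sigma$ integrates to zero over every sample slice. Given such cut points for one slicing, the survival times of subjects interior to a slice are independent and uniform on $[0,2]$. There are at least $n/(2N)-2$ of them, and at most one further subject lies at the endpoint.

By (4) below and a union bound, all the estimated curves are within $O_P\{(N\log n/n)^{1/2}\}$ of $1-t/2$. Thus $\widehat{\mathcal I}_1=O_P\{n^{-1/8}(\log n)^{1/2}\}=o_P(n^{-v})$.

## 5. Discussion

The proof is short for two reasons. The Kaplan–Meier error is bounded sample by sample, so data-dependent slices need no separate probability theory. Also, screening requires the criterion only up to a fraction of its own size. This lets the signal absorb all but $O(h^3)$ of the smoothing bias, including the bias at the boundary.

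The individual tools are classical. The identity in Lemma 1 is the Duhamel equation (Gill and Johansen, 1990). Uniform bounds for the Kaplan–Meier estimator through empirical processes go back at least to Földes and Rejtő (1981); see also Bitouzé et al. (1999). Bounding a kernel estimator through integration by parts is a device of Nadaraya (1965), and (10) is a Landau–Kolmogorov inequality. Mai and Zou (2015) compared sample slices with population slices, and the counting step in Corollary 2 is standard (Fan and Song, 2010). Our contribution is the way these tools are combined, in particular the relative error bound of Lemma 2.

## 6. Proofs of the Main Results

Write $\|\cdot\|$ for the supremum norm on $[0,\tau]$. The letter $B$ denotes constants that depend only on $\tau$, $\gamma$, $K$, and the constants in the conditions. After rescaling $K$ and $h$, we may assume that $K$ is supported in $[-1,1]$.

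We quote one probability inequality (Kiefer, 1961; see also Kiefer and Wolfowitz, 1958). For each dimension $m$ there is a constant $k_m$ such that, for every distribution function $F$ on $\mathbb R^m$, the empirical distribution function $F_n$ of $n$ independent observations satisfies

$$
P(\sup|F_n-F|>x)\le k_m e^{-nx^2},\qquad x>0. \tag{4}
$$

Let $P_n$ be the empirical measure. Let $\Delta_j$ be the supremum of $|(P_n-P)\{(X_j,Y,\delta)\in Q\}|$ over all products $Q$ of three intervals. Inclusion–exclusion over the eight corners of $Q$, with one-sided limits where needed, gives

$$
P(\Delta_j>x)\le k_3e^{-nx^2/64}. \tag{5}
$$

We also use integration by parts in the following form. If $E$ is right continuous and of bounded variation with $E(0)=0$, and $\psi$ has total variation $V$ on $[0,t]$, then

$$
\Big|\int_0^t\psi\,dE\Big|\le\{|\psi(t)|+V\}\,\|E\|,\qquad t\le\tau. \tag{6}
$$

Common jumps cause no difficulty: $\psi-\psi(t)$ is a difference of two nonincreasing functions, each a mixture of indicators of initial intervals.

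LEMMA 1. *If a slice $A$ of $X_j$ satisfies (C1), (C2), (A1), and (A2), then almost surely $\|\hat S_{jA}-S_{jA}\|\le Bn^\kappa\Delta_j$.*

*Proof.* Drop the subscripts, and put

$$
H(t)=P(X\in A,\,Y\ge t),\qquad U(t)=P(X\in A,\,Y\le t,\,\delta=1).
$$

Define $\hat H$ and $\hat U$ in the same way from $P_n$ and $\hat A$. We claim that $\|\hat H-H\|$ and $\|\hat U-U\|$ are at most $5\Delta$.

Replacing $P$ by $P_n$ costs at most $\Delta$, which settles the categorical case. For a continuous covariate there are almost surely no ties, and a one-point box shows that $\Delta\ge1/n$. The fraction of subjects between an endpoint $q$ and its sample version $\hat q$ is

$$
|P_n(X<\hat q)-P_n(X<q)|\le1/n+\Delta\le2\Delta.
$$

There are two endpoints, so the claim follows.

Let $\lambda=f/S$. Condition (A1) gives $dU=H\lambda\,ds$, and (C1) gives $\int_0^\tau\lambda\le\log(1/\theta_1)$. Hence

$$
M(t):=\hat U(t)-\int_0^t\hat H\lambda\,ds=(\hat U-U)(t)-\int_0^t(\hat H-H)\lambda\,ds
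$$

satisfies $\|M\|\le B\Delta$.

If $5\Delta>H(\tau)/2$, the lemma follows from (A2) and $\|\hat S-S\|\le1$. Otherwise $\hat H\ge H(\tau)/2$ on $[0,\tau]$. The Kaplan–Meier recursion is $d\hat S(s)=-\hat S(s-)\,d\hat U(s)/\hat H(s)$, so the product rule gives

$$
1-\frac{\hat S(t)}{S(t)}=\int_0^tW\,dM,\qquad W(s)=\frac{\hat S(s-)}{S(s)\hat H(s)}.
$$

The function $W$ is nondecreasing. Indeed, $1/S$ increases, and on passing a time with $m$ subjects at risk, $k$ failures, and $l$ censorings, $\hat S(s-)$ is multiplied by $(m-k)/m$ while $\hat H(s)$ is multiplied by $(m-k-l)/m$. By (6) and (A2),

$$
|\hat S(t)-S(t)|\le2S(t)W(t)\|M\|\le\frac{4\|M\|}{H(\tau)}\le Bn^\kappa\Delta.\qquad\square
$$

LEMMA 2. *Let two slices have densities $f_1,f_2$ satisfying (C2), and suppose that $\|\hat S_k-S_k\|\le\eta$ for $k=1,2$. Put $G(t)=\int_0^t(f_1^\gamma-f_2^\gamma)$ and $\hat G(t)=\int_0^t(\hat f_1^\gamma-\hat f_2^\gamma)$. There is a constant $a_0>0$ such that, if $a:=h+\eta/h\le a_0$, then*

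$$
\|\hat G-G\|\le\tfrac14\|G\|+B(h^3+\eta+\eta^2/h^2).
$$

*Proof. Step 1: smoothing.* Each $f_k$ has integral at most 1 and lies within $c_1\tau^2/2$ of its tangent line at 0. That line therefore has bounded coefficients, so $\|f_k\|,\|f_k'\|\le B$.

Let $\bar f_k(t)=\int_0^\tau K_h(t-s)f_k(s)\,ds$. By (6), $\|\hat f_k-\bar f_k\|\le B\eta/h$. For $h\le\tau/2$, the symmetry of $K$ gives $c_0/2\le\bar f_k\le B$ on $[0,\tau]$. Also $|\bar f_k-f_k|\le Bh$ on $[h,\tau-h]$. Thus, for small $a_0$, the functions $f_k$ and $\hat f_k$ take values in a fixed compact interval $J\subset(0,\infty)$. With $\phi=f_1-f_2$ and $\hat\phi=\hat f_1-\hat f_2$, the same bounds give

$$
\int_0^\tau|\hat f_k-f_k|\le Ba,\qquad\|\hat\phi\|\le\|\phi\|+B\eta/h. \tag{7}
$$

Next let $\chi_t(s)=\int_0^tK_h(x-s)\,dx$. This function lies in $[0,1]$, has variation at most 2, and equals $I(s\le t)$ on $[0,\tau]$ unless $s$ is within $h$ of $0$ or $t$. By (6), the quantity $\int_0^t\hat\phi=-\int_0^\tau\chi_t\,d(\hat S_1-\hat S_2)$ is within $6\eta$ of $\int_0^\tau\chi_t\phi$. Therefore

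$$
\Big|\int_0^t(\hat\phi-\phi)\Big|\le6\eta+3h\|\phi\|\le6a(\|\phi\|+\eta/h). \tag{8}
$$

*Step 2: the power.* Write $x^\gamma-y^\gamma=(x-y)\,\omega(x,y)$, where

$$
\omega(x,y)=\gamma\int_0^1\{y+z(x-y)\}^{\gamma-1}dz
$$

is smooth and positive on $J^2$. Put $w=\omega(f_1,f_2)$ and $\hat w=\omega(\hat f_1,\hat f_2)$. Then

$$
\hat G(t)-G(t)=\int_0^t(\hat w-w)\hat\phi+\int_0^tw(\hat\phi-\phi).
$$

Both terms are at most $Ba(\|\phi\|+\eta/h)$ in absolute value. For the first, use (7) and the Lipschitz continuity of $\omega$. For the second, use (6) and (8), noting that $\|w\|,\|w'\|\le B$. Since $G'=w\phi$ and $w$ is bounded away from zero, there is a constant $B_1$ with

$$
\|\hat G-G\|\le B_1a\,(\|G'\|+\eta/h). \tag{9}
$$

*Step 3: interpolation.* The bounds on $f_k$, $f_k'$, and $f_k''$ give $\|G'''\|\le B$. By Taylor's formula,

$$
|4G(t+\ell)-G(t+2\ell)-3G(t)-2\ell G'(t)|\le B|\ell|^3.
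$$

Stepping to the right when $t\le\tau/2$ and to the left otherwise, we obtain

$$
\|G'\|\le4\|G\|/\ell+B\ell^2,\qquad0<\ell\le\tau/4. \tag{10}
$$

Take $\ell=16B_1a$, which is allowed for small $a_0$. The right side of (9) is then at most $\|G\|/4+B(a^3+a\eta/h)$. As $\eta/h\le a_0\le1$, the lemma follows. $\square$

*Remark.* If failures after $\tau$ are included in (2), then $\hat G$ is unchanged on $[0,\tau-h]$. The supremum of $|G|$ on that interval is at least $\|G\|-h\|G'\|$. So $\|G\|-\|\hat G\|$ is at most the right side of (9) with $B_1+1$ in place of $B_1$. By Step 3, it still satisfies the bound of Lemma 2.

*Proof of Theorem 1.* Let $j\in\mathcal M$ and $0<\beta\le1$, and consider the event

$$
\mathcal E_j=\big\{\Delta_j\le\beta n^{-\kappa}\min(\varepsilon_n,\,h\varepsilon_n^{1/2})\big\}.
$$

On $\mathcal E_j$, Lemma 1 bounds the Kaplan–Meier error in every slice of $X_j$ by $\eta=B\beta\min(\varepsilon_n,h\varepsilon_n^{1/2})$. Since $h+\eta/h\to0$, Lemma 2 applies to every pair of slices for large $n$, with remainder at most $B(h^3+\beta\varepsilon_n)$.

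By (A3), $h^3=o(\varepsilon_n)$. We may therefore fix $\beta$ so that this remainder is less than $c\varepsilon_n/2$ for all large $n$, uniformly in $j$. Maximizing over pairs and summing over at most $N$ slicings gives

$$
|\widehat{\mathcal I}_j-\mathcal I_j|<\tfrac14\mathcal I_j+\tfrac12cn^{-v}\qquad\text{on }\mathcal E_j. \tag{11}
$$

By (C3), it follows that $\widehat{\mathcal I}_j>\frac34\cdot2cn^{-v}-\frac12cn^{-v}=cn^{-v}$, so $j\in\widehat{\mathcal M}$. Finally, (5) gives

$$
P(\mathcal M\not\subset\widehat{\mathcal M})\le\sum_{j\in\mathcal M}P(\mathcal E_j^c)\le k_3|\mathcal M|\exp\Big\{-\frac{\beta^2}{64}\,n^{1-2\kappa}\min(\varepsilon_n^2,\varepsilon_nh^2)\Big\}.
$$

Only the lower bound on $\widehat{\mathcal I}_j$ was used, so the Remark covers the inclusion of later failures. $\square$

*Proof of Corollary 1.* The assumption on $N$ gives

$$
n^{1-2\kappa}\varepsilon_n^2=n^{1-2\kappa-2v}/N^2\ge n^\xi/B.
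$$

From $N\le R=O(n^\kappa)$ and (A3),

$$
n^{1-2\kappa}\varepsilon_nh^2\ge n^{1-3\kappa-v-2\mu}/B\ge n^\xi/B.
$$

The failure probability in Theorem 1 is thus $O\{p\exp(-b_0n^\xi)\}$, which implies both assertions. $\square$

*Proof of Corollary 2.* Now (11) holds for every $j\le p$ on $\bigcap_{j\le p}\mathcal E_j$, an event of probability $1-O\{p\exp(-b_0n^\xi)\}$. On this event each selected covariate has $\mathcal I_j>2cn^{-v}/5$. Hence $|\widehat{\mathcal M}|\le5n^v\sum_j\mathcal I_j/(2c)=O(n^{\zeta+v})$. $\square$
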